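# Gradients Without Models: The Round Complexity of Post-Unlearning Training under Dynamic Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized unlearning method PDUDT is built on an unusual training rule: clients mix their neighbors' gradients and never average their models. Its convergence guarantee contains terms that do not vanish with time. We ask whether a well-chosen dynamic topology can make this rule converge, and at what cost. Among topologies that have a long-run average, the rule converges exactly when that average is the uniform matrix, so a spectral gap is not enough. Now let each of $n$ clients mix at most $\Delta\le n/2$ gradients per round, with noise level $\sigma_1$ and heterogeneity $\sigma_2$. For small $\varepsilon$, the best schedule of topologies and step sizes reaches an $\varepsilon$-stationary point in

$$\frac1{\varepsilon^2}+\frac1{\Delta\varepsilon^4}\Big(\sqrt n+\frac{\sigma_2}{\varepsilon}+\frac{\sigma_1^2}{\varepsilon^2}\Big)$$

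rounds, up to a factor $O(\log^2 n)$. A shuffled round-robin schedule attains this bound. The optimal rate for the squared gradient norm is therefore $\Theta(T^{-2/5})$ with exact gradients and $\Theta(T^{-1/3})$ with noisy ones.

## 1. Introduction

When a client withdraws from a decentralized learning system, the others must remove its influence and then go on learning. Qiao et al. (2025) proposed PDUDT for this task. In their training rule each client steps along a weighted average of its neighbors' current gradients. We call this rule *gradient gossip*. It suits unlearning because a local model is the initial point minus a weighted sum of gradients that the client has itself received.

Whether the rule learns is less clear. Qiao et al. allow arbitrary doubly stochastic matrices with a spectral gap and report an $O(1/T)$ rate. Their Corollary 4.12, however, also contains multiples of the noise variance, the heterogeneity and the initial optimality gap, and these do not decrease with $T$. The standard theory of decentralized SGD does not apply, since it relies on model averaging to shrink disagreement.

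We therefore ask: *if the dynamic topology can be chosen freely, subject to a degree bound, how many rounds does gradient gossip need?* There are three difficulties. **(1) Nothing restores consensus.** Disagreement must cancel across rounds, although the gradients change in the meantime. **(2) Cancellation is imperfect.** A second-order error survives even when all pairs meet equally often, and it accumulates. **(3) A lower bound must cover every schedule.** Time-symmetric orderings and varying step sizes remove such errors in other numerical methods, and we must show that they cannot do so here.

Our upper bound controls the accumulated error at all time scales. Our lower bound rests on a dichotomy. Either the cumulative mixing weights stray far from uniform, and slowly varying gradients exploit this, or they stay close to uniform, and their jumps produce a drift of fixed sign.

Our contributions are as follows.

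- We prove that gradient gossip with a sparse round-robin topology converges on smooth nonconvex problems, with no floor due to noise or heterogeneity.
- We prove a lower bound for all sparse schedules that matches each of the four terms, up to $O(\log^2 n)$.
- We characterize which topologies with a long-run average permit convergence. We also show that no topology removes the floor caused by disagreement among the unlearned models.

*Table 1.* Rounds needed for gradient norm $\varepsilon$. Only the dependence on $\varepsilon$ is shown.

| Method | Clients mix | Exact gradients | Noisy gradients |
|---|---|---|---|
| Centralized (Carmon et al., 2020; Arjevani et al., 2023) | all gradients | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| Decentralized SGD (Koloskova et al., 2020) | models | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-4})$ |
| Gradient gossip (Qiao et al., 2025) | gradients | bound has a floor | bound has a floor |
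| **Best sparse gradient gossip (this paper)** | gradients | $\Theta(\varepsilon^{-5})$ | $\Theta(\varepsilon^{-6})$ |

## 2. Related Work

### 2.1. Decentralized Unlearning

PDUDT adapts the gradient-residual correction of FedRecovery (Zhang et al., 2023) to serverless networks. Wu et al. (2026) note that its utility loss had not been characterized. They obtain utility bounds for a different method, which averages models. To our knowledge, Theorem 4.11 of Qiao et al. is the closest earlier result on gradient gossip, and no lower bound for this rule was known.

### 2.2. Decentralized and Incremental Optimization

Methods that exchange models are well understood (Lian et al., 2017; Koloskova et al., 2020; Lu & De Sa, 2021). Wang et al. (2026) prove limits for one such method, Push-Pull, on time-varying digraphs. Exchanging only gradients, in round-robin fashion, appears in the Ako system (Watcharapichat et al., 2016), which rotates over blocks of coordinates.

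We borrow several ideas. Our balance condition is a matrix analogue of the windowed error condition that Lu et al. (2022) use for example ordering in single-model SGD. Our dyadic estimate is the argument behind Young's integral (Young, 1936), used at its critical exponent. Fitting a hard function to a prescribed trajectory follows Drori & Shamir (2020), and we carry it out with the extension theorem of Wells (1973).

## 3. Gradient Gossip

### 3.1. Problem Setup

Let $n\ge2$ be the number of clients that continue training. They minimize $f=\frac1n\sum_i f_i$ on $\mathbb R^d$ by

$$\theta_i^{t+1}=\theta_i^t-\eta_t\sum_{j=1}^n W_{ij}^t\big(\nabla f_j(\theta_j^t)+\xi_j^t\big),\tag{1}$$

where $\xi_j^t$ is gradient noise. With a constant step size, this is the rule in Equations (2) and (10) of Qiao et al. Like them, we evaluate the average model $\bar\theta^t=\frac1n\sum_i\theta_i^t$.

A *schedule* is a sequence $(\eta_t,W^t)_{t<T}$ of step sizes and symmetric doubly stochastic matrices, fixed before the losses are chosen. It is *$\Delta$-sparse* if each row of each $W^t$ has at most $\Delta$ nonzero entries. We write $|\cdot|$ for the Euclidean norm and set

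$$\Pi=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad E^t=W^t-\Pi,\qquad S_{s,t}=\sum_{r=s}^{t-1}E^r .$$

### 3.2. Algorithm Design

Subtracting the average from (1) shows that disagreement is a sum of the matrices $E^t$ applied to gradients. We therefore want these matrices to cancel over every interval.

Index the clients by $\mathbb Z_n$. Let $A_k$ be the symmetric permutation matrix that pairs $i$ with $k-i$, so that $\sum_kA_k=n\Pi$. Algorithm 1 cycles through these pairings, $\Delta$ at a time.

---
**Algorithm 1** Round-Robin Gradient Gossip

---
1. **Input:** degree $\Delta$, step size $\eta$, horizon $T$, and the ordering $\pi$ of $\mathbb Z_n$ from Lemma B.1, repeated periodically.
2. **for** $t=0,\dots,T-1$ **do**
3. $\quad$ Set $W^t=\frac1\Delta\sum_{l=t\Delta}^{(t+1)\Delta-1}A_{\pi(l)}$.
4. $\quad$ Each client performs update (1) with $\eta_t=\eta$.
5. **end for**
---

A small example shows what survives the cancellation. Take $f_{1,2}(\theta)=\frac12\theta^2\pm\sigma_2\theta$ and alternate the identity with the swap. For $y=(\theta_1-\theta_2)/2$, every two rounds multiply $y+\sigma_2$ by $1-\eta^2$. The models thus drift apart by about $\sigma_2\eta^2T$. Requiring this to be at most $\varepsilon$ while $\eta T\ge\varepsilon^{-2}$ suggests $T\approx\sigma_2\varepsilon^{-5}$. Section 4 proves that this order is correct.

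## 4. Theoretical Guarantee

We begin with the definitions and assumptions. Throughout, $c$ and $C$ denote positive absolute constants.

**Definition 4.1.** (Balance). Let $\kappa\ge n^{-1/2}$ and let $P\ge2$ be a power of two. A topology sequence is *$(\kappa,P)$-balanced* if $\|S_{s,t}\|_{\rm op}\le\kappa\sqrt{\min\{t-s,P\}}$ for all $s<t$.

**Definition 4.2.** (Round complexity). $T^*(\varepsilon)$ is the least $T$ for which some $\Delta$-sparse schedule ensures $\mathbb E\min_{t\le T}|\nabla f(\bar\theta^t)|^2\le\varepsilon^2$ on every instance, in any dimension, that satisfies the following assumptions with $D=0$.

**Assumption 4.3.** (**Smoothness**). Each $\nabla f_i$ is $L$-Lipschitz, and $0<\eta_t\le1/L$.

**Assumption 4.4.** (**Noise and heterogeneity**). Given the past, the $\xi_j^t$ are independent and centered, with $\mathbb E|\xi_j^t|^2\le\sigma_1^2$. Also $|\nabla f_i-\nabla f|\le\sigma_2$ everywhere.

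**Assumption 4.5.** (**Starting point**). We have $f(\bar\theta^0)-\inf f\le F$ and $\frac1n\sum_i|\theta_i^0-\bar\theta^0|^2\le D^2$.

We normalize $L=F=1$ and assume $\sigma_1,\sigma_2\le1$. To restore units, divide $\varepsilon,\sigma_1,\sigma_2$ by $\sqrt{LF}$, multiply $D$ by $\sqrt{L/F}$, and multiply $\eta$ by $L$. Define

$$\mathcal T(\varepsilon)=\frac1{\varepsilon^2}+\frac{\sqrt n}{\Delta\varepsilon^4}+\frac{\sigma_2}{\Delta\varepsilon^5}+\frac{\sigma_1^2}{\Delta\varepsilon^6}.$$

### 4.1. Convergence Analysis

Lemma B.2 bounds the disagreement under a balanced topology, and Lemma B.3 turns this into a gradient bound. Together they give the following.

**Theorem 4.6.** *Let the topology be $(\kappa,P)$-balanced, let $\lambda=\log_2P$, and let $0<\varepsilon\le1$. Suppose that*

$$T\ge C\Big[\frac1{\varepsilon^2}+\frac{\lambda}{\varepsilon^4}\Big(\kappa\sqrt P+\kappa^2\Big(1+\frac{\sigma_2}\varepsilon+\frac{\sigma_1^2}{\varepsilon^2}\Big)\Big)\Big].$$

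*Then the constant step size $\eta=8/(\varepsilon^2T)$ gives*

$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar\theta^t)|^2\le\varepsilon^2+36D^2 .\tag{2}$$

**Corollary 4.7.** *For $1\le\Delta\le n/2$, Algorithm 1 satisfies (2) whenever $T\ge C\log^2(2n)\,\mathcal T(\varepsilon)$.*

### 4.2. Lower Bounds

The next theorem is our main result. It allows varying step sizes and applies even to the best iterate.

**Theorem 4.8.** *Let $1\le\Delta\le n/2$, $0<\varepsilon\le c\min\{\sigma_2,n^{-1/4}\}$ and $T\le c\,\mathcal T(\varepsilon)$. For every $\Delta$-sparse schedule of length $T$ there is an instance with $D=0$ on which, with probability at least $1/2$,*

$$|\nabla f(\bar\theta^t)|\ge2\varepsilon\quad\text{for all }t\le T .$$

*If $\sigma_1=0$, dimension $3n+2$ suffices.*

**Corollary 4.9.** *For $\Delta$ and $\varepsilon$ as in Theorem 4.8,*

$$c\,\mathcal T(\varepsilon)\le T^*(\varepsilon)\le C\log^2(2n)\,\mathcal T(\varepsilon).$$

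*In particular, fix $n$, $\Delta\le n/2$, $\sigma_1$ and $\sigma_2>0$. The optimal worst-case squared gradient norm after $T$ rounds is $\Theta(T^{-2/5})$ if $\sigma_1=0$, and $\Theta(T^{-1/3})$ if $\sigma_1>0$.*

The same tools decide whether a given topology works at all. The next two results do not assume sparsity.

**Theorem 4.10.** *Let $\sigma_2>0$ and $D=0$, and suppose that $\frac1T\sum_{t<T}W^t\to\overline W$. Let $e(T)$ be the worst-case value of $\mathbb E\min_{t\le T}|\nabla f(\bar\theta^t)|^2$ under the best constant step size. If $\overline W=\Pi$, then $e(T)\to0$. Otherwise $\inf_Te(T)>0$.*

**Proposition 4.11.** *For every schedule and every $D\in(0,1]$ there is an instance, with identical losses and exact gradients, on which $|\nabla f(\bar\theta^t)|\ge cD$ for all $t$.*

### 4.3. Discussion

**Indirect connections do not suffice.** By Theorem 4.10, every pair of clients must meet directly, with long-run weight exactly $1/n$. Every static topology other than $\Pi$ fails. The Metropolis weights $1/(1+\max\{\deg i,\deg j\})$ on i.i.d. random graphs also fail, for almost every realization, unless the graph is almost surely complete. Indeed, they have $W_{ii}\ge1/(1+\deg i)$.

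**A deletion can break convergence.** Suppose $n+1$ clients follow a topology whose average is uniform, and one leaves. The obvious repair moves its weight to each partner's own gradient. The matrices stay doubly stochastic, but the average self-weight becomes $2/(n+1)\ne1/n$. The worst-case error then stops tending to zero.

**Disagreement left by unlearning is permanent.** Theorem 4.6 and Proposition 4.11 show that the worst-case floor is of order $D^2$. The disagreement term in the bound of Qiao et al. is thus necessary, whereas a good topology removes their other non-vanishing terms. The independent noise that PDUDT adds at each client contributes to $D$.

**Scope.** The results concern rule (1), and we make no claim about PDUDT's indistinguishability certificate. Our hard instances depend on the schedule, so we do not cover schedules that adapt to the data or are randomized after the losses are fixed. We also leave open the factor $\log^2n$, steps above $1/L$, and matching bounds for larger $\varepsilon$.

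## 5. Conclusion

Sparse gradient gossip can learn, but only with a dynamic topology. We determined its round complexity up to a logarithmic factor in the network size. Compared with centralized training, the rule loses a factor $\varepsilon^{-3}$ with exact gradients and $\varepsilon^{-2}$ with noisy ones. Whether randomized schedules improve the first exponent is a natural next question.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

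Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

Lian, X., Zhang, C., Zhang, H., Hsieh, C.-J., Zhang, W., and Liu, J. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

Lu, Y. and De Sa, C. Optimal complexity in decentralized training. *ICML*, 2021.

Lu, Y., Meng, S. Y., and De Sa, C. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

Qiao, J., Liu, Y., Chen, Z., Li, M., Yuan, Y., Zhang, X., and Yu, D. PDUDT: Provable decentralized unlearning under dynamic topologies. *ICML*, 2025.

Wang, F., He, Y., Alghunaim, S., and Yuan, K. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.

Watcharapichat, P., Morales, V. L., Fernandez, R. C., and Pietzuch, P. Ako: Decentralised deep learning with partial gradient exchange. *SoCC*, 2016.

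Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

Wu, H., Tao, Y., Zhou, A., Chen, S., Dressler, F., and Yu, D. Certified unlearning in decentralized federated learning. arXiv:2601.06436, 2026.

Young, L. C. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.

Zhang, L., Zhu, T., Zhang, H., Xiong, P., and Zhou, W. FedRecovery: Differentially private machine unlearning for federated learning frameworks. *IEEE TIFS*, 2023.

## A. Notation Table

The following notation is used in the upper bounds.

| Notation | Description |
|---|---|
| $\Vert X\Vert$ | $(\frac1n\sum_i\mathbb E\lvert x_i\rvert^2)^{1/2}$ for a stack $X=(x_1,\dots,x_n)$ |
| $\Theta^t,\ G^t,\ \Xi^t$ | stacks of $\theta_i^t$, $\nabla f_i(\theta_i^t)$ and $\xi_i^t$ |
| $M$ | $\max_{t\le T}\Vert(I-\Pi)\Theta^t\Vert$, which is finite by smoothness |
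| $v$ | $M+\sigma_2+2\sigma_1$ |
| $u_t,\ U_{s,t},\ u$ | $\Vert\Pi G^t\Vert$, $\ \sum_{r=s}^{t-1}u_r$ and $(\frac1T\sum_{t<T}u_t^2)^{1/2}$ |
| $\Gamma^2$ | $\frac1T\sum_{t<T}\mathbb E\lvert\nabla f(\bar\theta^t)\rvert^2$ |

## B. Auxiliary Results

The first three lemmas serve the upper bounds, where the step size $\eta$ is constant.

**Lemma B.1.** *Let $\Delta\le n/2$. For some ordering $\pi$, the topology of Algorithm 1 is $(\kappa,P)$-balanced, where $\kappa=4\sqrt{\ln(2n)/\Delta}$ and $P$ is the least power of two with $P\ge n/\Delta$.*

**Lemma B.2.** *If the topology is $(\kappa,P)$-balanced and $5\lambda\eta\kappa\sqrt P\le1$, then*

$$M\le D+\nu+av+bu,\tag{3}$$

*where $\nu=\eta\kappa\sigma_1\sqrt T$, $\ a=\eta\kappa\sqrt P+4\lambda\eta^2\kappa^2T$ and $b=7\eta^2\kappa\sqrt P\,T$.*

**Lemma B.3.** *Suppose that (3) holds for some $\nu\ge0$ and $a,b\in[0,\frac14]$. With $Q=D+\nu+a(\sigma_2+2\sigma_1)$,*

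$$\Gamma^2\le\frac4{\eta T}+16Q^2+\frac{2\eta\sigma_1^2}n .$$

The lower bounds use two building blocks. Fix $0<\rho\le\delta\le1/16$ and put $H=1/(4\delta^2)$.

**The clock.** Let $\psi'(x)=-\delta$ for $x\le\delta(H+2)$. Beyond that point, let $\psi'$ rise with slope $1/4$ until it reaches $0$, and then stay there. So $\psi$ is $\frac14$-smooth and $\psi(0)-\inf\psi\le\frac12$.

Put $\tau_t=\sum_{s<t}\eta_s$. If $\tau_T<H$, the instance $f_i=\psi$ started at $0$ has gradient norm $\delta$ throughout. Otherwise let $t_*$ be the first index with $\tau_{t_*}\ge H$, and put $\hat\tau_t=\min\{\tau_t,\tau_{t_*}\}$. The sequence $x^0=0$, $x^{t+1}=x^t-\eta_t\psi'(x^t)$ is nondecreasing, and $x^t=\delta\tau_t\le\delta(H+1)$ for $t\le t_*$. Hence

$$|x^t-x^s|\ge\delta|\hat\tau_t-\hat\tau_s|\qquad(s,t\le T).\tag{4}$$

**The trap.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a vector variable $z$, a center $z^\circ$ and a scalar variable $w$, let

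$$\beta(x,z,w)=c_1\rho\,w\,\chi\Big(\frac x\delta-H-1\Big)\,\chi\Big(2-\frac{2(|z-z^\circ|^2+w^2)}{\rho^2}\Big).$$

Since $\rho\le\delta$, the $k$-th derivative of $\beta$ has norm $O(c_1\rho^{2-k})$ for $k=0,1,2$, in any dimension. We fix an absolute $c_1\le\frac14$ such that $|\beta|\le\frac18$, $|\nabla\beta|\le\frac\delta4$ and $\beta$ is $\frac14$-smooth. Then:

- **(T1)** $\nabla\beta=0$ wherever $x\le\delta(H+1)$ or $|z-z^\circ|\ge\rho$.
- **(T2)** $\partial_w\beta=c_1\rho$ wherever $x\ge\delta(H+2)$, $|z-z^\circ|^2\le\rho^2/2$ and $w=0$.

Clients far from $z^\circ$ do not feel the trap, even if their average lies inside it. It remains to drive the clients away from their average before the clock stops.

**Admissible forces.** Let $\sigma=\sigma_2/2$ and $B^t=\sum_{s<t}\eta_sE^s$. Real arrays $p_{ij}^t,q_{ij}^t$ are *admissible* if they vanish for $t\ge t_*$ and, for all $i,j$ and $s,t\le T$,

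$$
\begin{aligned}
|p_{ij}^t|&\le\frac\delta{\sqrt n},&\quad|p_{ij}^t-p_{ij}^s|&\le\frac\delta{\sqrt n}|\hat\tau_t-\hat\tau_s|,\\
|q_{ij}^t|&\le\frac{\delta^2}{\sqrt n},&\quad|q_{ij}^t-q_{ij}^s|&\le\frac\delta{\sqrt n}|\hat\tau_t-\hat\tau_s|+\sigma|B_{ij}^t-B_{ij}^s|.
\end{aligned}\tag{5}
$$

Their *gain* at client $i$ is $\gamma_i=\sum_{t,j}\eta_tE_{ij}^t(p_{ij}^t+q_{ij}^t)$.

**Lemma B.4.** *Let $\tau_T\ge H$ and $0<\gamma\le\delta\le\sigma$. Suppose that admissible arrays have $|\gamma_i|\ge\gamma$ for all $i$ in a set $\mathcal I$. Then some instance in dimension $3n+2$, with exact gradients and $D=0$, has $|\nabla f(\bar\theta^t)|\ge c\gamma|\mathcal I|/n$ for all $t\le T$.*

A *window* is a set of rounds $s_0\le t<s_1$ with $s_1\le t_*$ and $4\le\tau_{s_1}-\tau_{s_0}<5$.

**Lemma B.5.** *Let the schedule be $\Delta$-sparse with $\Delta\le n/2$, and let $\delta^2\sqrt n\le1/16$. Consider a window of $K$ rounds with*

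$$K\Delta\le\max\Big\{\frac{\sqrt n}{9\delta^2},\ \frac\sigma{\delta^3}\Big\}.\tag{6}$$

*For each $i$ there are $p_{ij}^t,q_{ij}^t$, for $s_0\le t\le s_1$, that satisfy (5) on this range, are bounded in absolute value by $\frac\delta{\sqrt n}\min\{\tau_t-\tau_{s_0},\tau_{s_1}-\tau_t\}$, and contribute at least $\delta^3/640$ to $\gamma_i$.*

## C. Proof of Lemma B.1

Let $\omega$ be a primitive $n$-th root of unity. The matrix $A_k$ maps the vector $(\omega^{hi})_i$ to $\omega^{hk}(\omega^{-hi})_i$. So for $\mathcal K\subseteq\mathbb Z_n$,

$$\Big\|\sum_{k\in\mathcal K}(A_k-\Pi)\Big\|_{\rm op}=\max_{h\ne0}\Big|\sum_{k\in\mathcal K}\omega^{hk}\Big| .$$

Choose $\pi$ uniformly at random. A cyclic run of $m\le n$ terms is a uniform $m$-subset. Apply Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) to the real and imaginary parts. For fixed $h\ne0$, the modulus of the sum exceeds $4\sqrt{m\ln(2n)}$ with probability at most $4(2n)^{-4}$. There are at most $n^3$ choices of run and $h$, so some $\pi$ satisfies all these bounds.

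Full periods sum to zero. Therefore $\|S_{s,t}\|_{\rm op}\le\frac4\Delta\sqrt{\min\{(t-s)\Delta,n\}\ln(2n)}$. ∎

## D. Proof of Lemma B.2

Smoothness and bounded heterogeneity give $\|(I-\Pi)G^s\|\le\sigma_2+M$, and we have $S_{s,t}\Pi=0$. The terms $W^r\Xi^r$ are martingale differences with

$$\|W^r\Xi^r\|^2\le(\kappa^2+1/n)\sigma_1^2\le2\kappa^2\sigma_1^2 .$$

Put $R_{s,t}=\sum_{r=s}^{t-1}E^r(G^r-G^s)$. By (1),

$$\Theta^s-\Theta^t=\eta\Big(\sum_{r=s}^{t-1}\Pi G^r+S_{s,t}G^s+R_{s,t}+\sum_{r=s}^{t-1}W^r\Xi^r\Big),$$

and so

$$\|G^t-G^s\|\le\eta\big(U_{s,t}+\kappa v\sqrt{t-s}+\|R_{s,t}\|\big).\tag{7}$$

**Short intervals.** We claim that for $t-s\le2^k\le P$,

$$\|R_{s,t}\|\le\eta\kappa\big(5\cdot2^{k/2}U_{s,t}+2k\kappa v(t-s)\big).\tag{8}$$

Because $5\lambda\eta\kappa\sqrt P\le1$, inequalities (7) and (8) on an interval imply

$$\|G^t-G^s\|\le2\eta\big(U_{s,t}+\kappa v\sqrt{t-s}\big)\tag{9}$$

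on that interval.

We prove (8) by induction on $k$. For $k=0$ we have $R_{s,t}=0$. For $2^{k-1}<t-s\le2^k$, set $m=s+2^{k-1}$ and write

$$R_{s,t}=R_{s,m}+R_{m,t}+S_{m,t}(G^m-G^s).$$

By (9) on $[s,m]$, the last term has norm at most $\eta\kappa\big(2\cdot2^{(k-1)/2}U_{s,m}+2\kappa v\,2^{k-1}\big)$. Adding the two inductive bounds and using $7\le5\sqrt2$ proves (8).

**Long intervals.** Fix $t\le T$. Let $t_k=\min\{kP,t\}$ and $N=\lfloor t/P\rfloor$. Summation by parts gives

$$\sum_{r<t}E^rG^r=S_{0,t}G^0+\sum_{k=0}^{N}R_{t_k,t_{k+1}}+\sum_{k=1}^{N}S_{t_k,t}\big(G^{t_k}-G^{t_{k-1}}\big).$$

By balance, (8) and (9), the norm of this expression is at most

$$\kappa\sqrt P\,v+7\eta\kappa\sqrt P\,U_{0,T}+4\lambda\eta\kappa^2vT .$$

Finally, $(I-\Pi)\Theta^t=(I-\Pi)\Theta^0-\eta\sum_{r<t}E^r(G^r+\Xi^r)$. The noise contributes at most $\nu$, and $U_{0,T}\le Tu$. This gives (3). ∎

## E. Proof of Lemma B.3

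The average model moves by $-\eta(\bar g^t+\bar\xi^t)$, where $\bar g^t=\frac1n\sum_i\nabla f_i(\theta_i^t)$ and $\bar\xi^t$ is the average noise. We have $\mathbb E|\bar g^t-\nabla f(\bar\theta^t)|^2\le M^2$, and hence $u\le\Gamma+M$. Smoothness and polarization give

$$\mathbb Ef(\bar\theta^{t+1})\le\mathbb Ef(\bar\theta^t)-\frac\eta2\mathbb E|\nabla f(\bar\theta^t)|^2-\frac{\eta(1-\eta)}2u_t^2+\frac\eta2M^2+\frac{\eta^2\sigma_1^2}{2n}.$$

Summing over $t$ and using $\eta\le1$ yields $\Gamma^2\le2/(\eta T)+M^2+\eta\sigma_1^2/n$.

By (3), $M\le Q+M/2+\Gamma/4$. So $M^2\le8Q^2+\Gamma^2/2$, and substitution finishes the proof. ∎

## F. Proof of Lemma B.4

We use the following theorem (Wells, 1973; see also Azagra et al., 2018). Let values $\phi$ and vectors $g$ be given on a closed subset of Euclidean space. Suppose that all $X,X'$ in the set satisfy

$$\phi(X')\le\phi(X)+\tfrac12\langle g(X)+g(X'),X'-X\rangle+\tfrac{L'}4|X'-X|^2-\tfrac1{4L'}|g(X')-g(X)|^2 .$$

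Then $\phi$ has an extension with $L'$-Lipschitz gradient that equals $g$ on the set. In particular, $L'=5\Lambda$ works whenever

$$|g(X')-g(X)|\le\Lambda|X'-X|,\qquad|\phi(X')-\phi(X)-\langle g(X),X'-X\rangle|\le\Lambda|X'-X|^2.\tag{10}$$

**The trajectory.** Write $\theta=(x,y,z,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{2n}\times\mathbb R$. For a small absolute $c_0\le1$, define

$$g_j^t=c_0\big((p_{ij}^t)_i,(q_{ij}^t)_i\big),\qquad y_j^t=-\sigma(B_{ij}^t)_i,\qquad z_j^t=-\sum_{s<t}\eta_s\sum_kW_{jk}^sg_k^s .$$

Fix $j$ and drop it from the notation. Let $X^t=(x^t,y^t,z^t)$ and $\Phi^t=\sum_{r<t}\langle g^r,z^{r+1}-z^r\rangle$. We claim that the values $\Phi^t$ and vectors $(0,0,g^t)$ at the points $X^t$ satisfy (10) with $\Lambda=3c_0$.

Given $s$ and $t$, put $\ell=|\hat\tau_t-\hat\tau_s|$. By (4) and (5),

$$|g^t-g^s|\le c_0\big(2\delta\ell+|y^t-y^s|\big)\le3c_0|X^t-X^s| .$$

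Next, $\Phi^t-\Phi^s-\langle g^s,z^t-z^s\rangle$ equals, up to sign, the sum of $\langle g^r-g^s,z^{r+1}-z^r\rangle$ over the rounds between $s$ and $t$. Only rounds $r<t_*$ contribute, and their step sizes add up to $\ell$. We treat the two halves of $z$ separately.

- In the first half, $|g^r-g^s|\le c_0\delta\ell$ and $|z^{r+1}-z^r|\le c_0\delta\eta_r$.
- In the second half, $|z^{r+1}-z^r|\le c_0\delta^2\eta_r$. Also $g^s=g^{\min\{s,t_*\}}$, and the columns of each $E^r$ have norm at most $1$. So $|g^r-g^s|\le c_0(\delta+\sigma)\ell\le c_0\ell$.

The sum therefore has absolute value at most $2c_0^2\delta^2\ell^2\le2c_0|X^t-X^s|^2$. This proves the claim, and shows that coinciding points carry the same data.

**A bounded extension.** We have $|\Phi^t-\Phi^s|\le2c_0\delta^2\ell$. Let $h_0$ interpolate the points $(x^t,\Phi^t)_{t\le t_*}$ linearly and be constant outside their range. It is $2c_0\delta$-Lipschitz, and $h_0(x^t)=\Phi^t$ for all $t\le T$. Its moving average $h$ over intervals of length $\delta$ satisfies

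$$|h|\le c_0,\qquad|h-h_0|\le2c_0\delta^2,\qquad|h'|\le2c_0\delta,\qquad\operatorname{Lip}(h')\le4c_0 .$$

Subtract the value and gradient of $h(x)$ from the data. The new data satisfy (10) with $\Lambda=O(c_0)$, and have values $O(c_0\delta^2)$ and vectors $O(c_0\delta)$. We may therefore prescribe value and gradient zero at all points at distance at least $\delta$ from $\{X^t\}$, and still keep $\Lambda=O(c_0)$.

Extend these data and add $h(x)$ back. For small $c_0$, the result is a $\frac14$-smooth function $\phi_j$ with

$$|\phi_j|\le\tfrac18,\qquad|\nabla\phi_j|\le\tfrac\delta4,\qquad\nabla\phi_j(X_j^t)=(0,0,g_j^t).$$

**The instance.** For $t\ge t_*$, the vectors $z_i^t$ are constant. Let $z^\circ$ be their mean. Then

$$z_i^t-z^\circ=-\sum_{s,j}\eta_sE_{ij}^sg_j^s ,$$

and coordinates $i$ and $n+i$ of this vector add up to $-c_0\gamma_i$. So $|z_i^t-z^\circ|\ge\rho:=c_0\gamma/2$ for $i\in\mathcal I$. Use this center and radius in the trap, and set

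$$f_j=\psi(x)+\sigma\langle e_j-\mathbf 1/n,\,y\rangle+\phi_j(x,y,z)+\mathbb 1_{\{j\in\mathcal I\}}\,\beta(x,z,w).$$

Each $f_j$ is $1$-smooth, and $|\nabla f_j-\nabla f|\le\sigma+\delta\le\sigma_2$. The linear terms cancel in $f$, so $f(0)-\inf f\le1$.

Start all clients at $0$. By induction, using (T1) and the symmetry of $B^t$, the iterates are $\theta_j^t=(x^t,y_j^t,z_j^t,0)$. If $x^t\le\delta(H+2)$, then $|\partial_xf(\bar\theta^t)|\ge\delta/2$. Otherwise $t>t_*$, and (T2) gives $\partial_wf(\bar\theta^t)=c_1\rho|\mathcal I|/n$. ∎

## G. Proof of Lemma B.5

Fix $i$. Unless stated otherwise, sums over $t$ run over the window. Let $b_j^t=B_{ij}^t-m_j$, where $m_j$ is chosen so that $\sum_t\eta_tb_j^{t+1}=0$. Then $b_j^{t+1}-b_j^t=\eta_tE_{ij}^t$. Put

$$d_t=\sum_j|b_j^t|,\qquad\Omega=\sum_t\eta_td_{t+1},\qquad r=\frac{\delta^2}{\sqrt n},$$

and note that $nr\le1/16$.

**Case 1: $\Omega\ge nr/64$.** Let $\alpha_j^t=\operatorname{sign}(b_j^{t+1})$, and let $\bar\alpha_j$ be its $\eta_t$-weighted mean. Take $q=0$ and

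$$p_{ij}^{s_0}=0,\qquad p_{ij}^{t+1}=p_{ij}^t-\frac{\delta}{10\sqrt n}\,\eta_t(\alpha_j^t-\bar\alpha_j).$$

Then $p_{ij}^{s_1}=0$, and the required bounds hold because the window lasts less than $5$. Summation by parts shows that the gain is

$$-\sum_{t,j}(p_{ij}^{t+1}-p_{ij}^t)\,b_j^{t+1}=\frac{\delta\,\Omega}{10\sqrt n}\ge\frac{\delta^3}{640}.$$

**Case 2: $\Omega<nr/64$.** Row $i$ of $E^t$ sums to zero and has at least $n/2$ entries equal to $-1/n$. Its $\ell_1$ norm thus lies in $[1,2]$. So $\eta_t\le d_t+d_{t+1}$ and $|d_{t+1}-d_t|\le2\eta_t$. It follows that

$$\eta_t(d_t+d_{t+1})\le6\eta_td_{t+1}+d_t^2-d_{t+1}^2.\tag{11}$$

Indeed, if $d_t\ge d_{t+1}$, then $\eta_t(d_t-d_{t+1})\le d_t^2-d_{t+1}^2$. Otherwise $d_{t+1}^2-d_t^2\le4\eta_td_{t+1}$.

The rounds with $\tau_t<\tau_{s_0}+1$ have total step size at least $1$. So one of them, say $t'$, has $d_{t'+1}\le\Omega$. Let $\mathcal M$ be the set of rounds with $\tau_{s_0}+1\le\tau_t\le\tau_{s_1}-1$. These rounds are consecutive, come after $t'$, and have total step size at least $1$. Summing (11) over $t'<t<s_1$ gives

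$$\sum_{t\in\mathcal M}\eta_t(d_t+d_{t+1})\le6\Omega+\Omega^2\le7\Omega .$$

Let $\hat b_j^t$ be $b_j^t$ clipped to $[-r,r]$. In round $t$, at least $n/2-(d_t+d_{t+1})/r$ indices $j$ have $W_{ij}^t=0$ and $|b_j^t|,|b_j^{t+1}|\le r$. For each of them, $\hat b_j$ falls by exactly $\eta_t/n$. The total fall over all $j$ and $t\in\mathcal M$ is therefore at least

$$\frac12-\frac{7\Omega}{nr}\ge\frac38 .$$

The net change of $\sum_j\hat b_j$ over $\mathcal M$ is at most $2nr\le\frac18$ in absolute value. So the total rise is at least $\frac14$. A rise requires $W_{ij}^t>0$, so there are at most $K\Delta$ rises.

This has two consequences. First, each rise is at most $2r$, so $K\Delta\ge1/(8r)=\sqrt n/(8\delta^2)$. By (6), we must then have $K\Delta\le\sigma/\delta^3$. Second, the Cauchy–Schwarz inequality gives

$$\sum_{t\in\mathcal M}\sum_j(\hat b_j^{t+1}-\hat b_j^t)^2\ge\frac1{16K\Delta}.\tag{12}$$

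Now let $\mu_t=\min\{1,\tau_t-\tau_{s_0},\tau_{s_1}-\tau_t\}$. Take $p=0$ and $q_{ij}^t=-\sigma\mu_t\hat b_j^t$. The required bounds hold because clipping is $1$-Lipschitz and $\sigma r\le\delta^2/\sqrt n$.

Let $\Psi$ be the Huber function with $\Psi(0)=0$ whose derivative is the clipping map. It is convex and $1$-smooth, so

$$-\hat b_j^t\,(b_j^{t+1}-b_j^t)\ge\tfrac12(\hat b_j^{t+1}-\hat b_j^t)^2-\big(\Psi(b_j^{t+1})-\Psi(b_j^t)\big).$$

Multiply by $\sigma\mu_t$ and sum. We have $\mu_{s_0}=\mu_{s_1}=0$, $|\mu_{t+1}-\mu_t|\le\eta_t$ and $0\le\Psi(b)\le r|b|$. So summation by parts bounds the total of the $\Psi$ terms by $\sigma r\Omega$. Since $\mu_t=1$ on $\mathcal M$, inequality (12) shows that the gain is at least

$$\sigma\Big(\frac1{32K\Delta}-r\Omega\Big).$$

Finally, $r\Omega\le\delta^4/64\le1/(64K\Delta)$. The gain is thus at least $\sigma/(64K\Delta)\ge\delta^3/64$. ∎

## H. Proof of Theorem 4.6 and Corollary 4.7

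With $\eta=8/(\varepsilon^2T)$, the quantities in Lemma B.2 are

$$a=\frac{8\kappa\sqrt P}{\varepsilon^2T}+\frac{256\lambda\kappa^2}{\varepsilon^4T},\qquad b=\frac{448\kappa\sqrt P}{\varepsilon^4T},\qquad\nu^2=\frac{64\kappa^2\sigma_1^2}{\varepsilon^4T}.$$

The number $\sigma_2+2\sigma_1$ is at most $3$, and also at most $\varepsilon(1+\sigma_2/\varepsilon+\sigma_1^2/\varepsilon^2)$. For large $C$, the hypothesis on $T$ therefore gives

$$\eta\le1,\qquad5\lambda\eta\kappa\sqrt P\le1,\qquad a,b\le\tfrac14,\qquad Q\le D+\varepsilon/9 .$$

Since $\eta T\ge1$ and $\kappa^2\ge1/n$, we also have $\eta\sigma_1^2/n\le\nu^2\le Q^2$. Lemmas B.2 and B.3 now yield

$$\Gamma^2\le\varepsilon^2/2+18Q^2\le\varepsilon^2+36D^2 .$$

For the corollary, Lemma B.1 gives $\kappa^2=16\ln(2n)/\Delta$, $\ \kappa\sqrt P\le6\sqrt{n\ln(2n)}/\Delta$ and $\lambda\le\log_2(2n)$. ∎

## I. Proof of Theorem 4.8 and Corollary 4.9

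Let $\delta\le\min\{\sigma,1/16\}$ satisfy $\delta^2\sqrt n\le1/16$. We show that each of three conditions yields an instance whose gradient norm stays at least $c_2\delta$, for an absolute $c_2>0$. In (b) and (c) we may assume $\tau_T\ge H$, since otherwise the clock alone suffices.

**(a) $T<1/(4\delta^2)$.** Then $\tau_T<H$, and the clock suffices.

**(b) $48T\Delta\le\max\{\sqrt n/(9\delta^4),\ \sigma/\delta^5\}$.** Cut the rounds before $t_*$ greedily into windows. Since $H\ge64$, there are at least $(H-4)/5\ge H/6$ windows. At least $H/12$ of them contain at most $12T/H=48\delta^2T$ rounds, and these satisfy (6).

Apply Lemma B.5 to each such window and each $i$, and set $p=q=0$ elsewhere. The bound by the distance to the window's endpoints gives (5) for rounds that do not lie in a common window. So the arrays are admissible, and every client has

$$\gamma_i\ge\frac H{12}\cdot\frac{\delta^3}{640}=\frac\delta{30720}.$$

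Lemma B.4 applies, with $\mathcal I$ the set of all clients.

**(c) $16T\Delta\le\sigma_1^2/\delta^6$.** Give every client the loss $\psi(x)+\beta(x,z,w)$, with $z\in\mathbb R^{(nT)^2}$, $z^\circ=0$ and $\rho=\delta$. Start all clients at $0$. Let $V=\sum_{t<t_*}\eta_t^2\ge H^2/T$, and define $\sigma'$ by $\sigma'^2V=\Delta\delta^2$. Then $\sigma'\le\sigma_1$.

At points with $x<\delta H$, let the noise be $\sigma'$ times a uniformly random signed basis vector of the $z$ block. Elsewhere let it be zero. By (T1), the trap is inactive up to round $t_*$. With probability at least $1/2$, all coordinates drawn before that round are distinct. On this event,

$$|z_i^{t_*}|^2=\sigma'^2\sum_{t<t_*}\eta_t^2\sum_j(W_{ij}^t)^2\ge\delta^2,\qquad|\bar z^{t_*}|^2=\frac{\sigma'^2V}n\le\frac{\delta^2}2 .$$

By (T1), the $z$ and $w$ coordinates never move again. At the average model, $|\partial_xf|\ge3\delta/4$ while $x^t\le\delta(H+2)$. Afterwards $\partial_wf=c_1\delta$ by (T2).

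**Conclusion.** Put $\delta=2\varepsilon/c_2$. For small $c$, the restrictions on $\delta$ hold. Moreover, $T\le c\,\mathcal T(\varepsilon)$ implies that $T$ is at most $4c$ times the largest term of $\mathcal T(\varepsilon)$. So one of (a), (b), (c) applies, which proves Theorem 4.8.

Combining this with Corollary 4.7 bounds $T^*(\varepsilon)$ from both sides. The rates in $T$ follow by solving for $\varepsilon$ in the dominant term. ∎

## J. Proof of Theorem 4.10

**Suppose that $\overline W=\Pi$.** Fix $\tau\ge1$ and take $\eta=\tau/T$ for $T\ge\tau$. Since $\|S_{0,t}\|_{\rm op}=o(t)$, the number $\zeta=\eta\max_{s<t\le T}\|S_{s,t}\|_{\rm op}$ tends to $0$. We have

$$\sum_{r<t}E^rG^r=S_{0,t}G^0+\sum_{r=1}^{t-1}S_{r,t}(G^r-G^{r-1}),\qquad\|G^{r+1}-G^r\|\le\eta(u_r+v).$$

So (3) holds with $\nu=\eta\sigma_1\sqrt T$, $a=\zeta(1+\tau)$ and $b=\zeta\tau$. All three tend to $0$. Lemma B.3 gives $\limsup_Te(T)\le4/\tau$, and $\tau$ is arbitrary.

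**Suppose that $|\overline W_{ij}-1/n|=2\alpha>0$.** Choose $\delta\le\min\{\sigma,1/16\}$ so small that $\alpha H\ge\sqrt n+1$ and $|\sum_{t<m}E_{ij}^t|\ge\alpha m$ for all $m\ge H$. This choice does not depend on $T$ or $\eta$.

If $\tau_T<H$, the clock gives gradient norm $\delta$. Otherwise $t_*\ge H$. Set

$$p_{ij}^t=\frac\delta{\sqrt n}\min\{1,\tau_{t_*}-\hat\tau_t\},$$

and let all other entries of $p$ and $q$ vanish. These arrays are admissible, and $|\gamma_i|\ge\frac\delta{\sqrt n}(\alpha H-1)\ge\delta$. Lemma B.4 with $\mathcal I=\{i\}$ gives gradient norm at least $c\delta/n$. Hence $e(T)\ge(c\delta/n)^2$ for all $T$. ∎

## K. Proof of Proposition 4.11

Take $\rho=\delta=D/16$ and $z^\circ=0\in\mathbb R^2$, and give every client the loss $\psi+\beta$. Start with $x=w=0$ and with the $z_i^0$ equally spaced on the circle of radius $\delta$.

By (T1), the $z$ and $w$ coordinates never move, so the average stays at $z=0$, $w=0$. While $x^t\le\delta(H+2)$, we have $|\partial_xf(\bar\theta^t)|\ge3\delta/4$. Afterwards (T2) gives $\partial_wf(\bar\theta^t)=c_1\delta$. ∎
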